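# The limits of state-dependent exponential tilting when the noise has exponential tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

Importance sampling with one exponential tilt per step, chosen by feedback, can be made asymptotically optimal for large deviations if the noise has an everywhere finite moment generating function. For moderate deviations, finiteness near the origin is enough. We study large deviations under this weaker assumption. For a centered nondegenerate random walk in $\mathbb R^d$ there is an explicit critical rate $v_*>0$, which is finite unless the moment generating function is finite everywhere. Every terminal-value problem with rate at most $v_*$ admits an optimal scheme of this type. At every larger rate some problem admits none, whatever feedback is used. For standard Laplace increments, $\mathbb P(|S_n|\ge an)$ admits one if and only if $a\le 3/4$.

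Two further results assume that the tails are regular. For recursions with additive noise, bounded Lipschitz drift and bounded Lipschitz terminal cost, we identify the best decay rate of the second moment over all such schemes. For random walks whose moment generating function has a bounded open domain, we determine to within one how many tilts must be mixed at each step to restore optimality.

*Keywords:* Importance sampling; large deviations; subsolution; exponential tail; mixture

2020 Mathematics Subject Classification: Primary 65C05; Secondary 60F10

## 1. Introduction

When a rare event can happen in more than one way, a fixed exponential change of measure may have a larger variance than ordinary Monte Carlo [9]. A standard remedy is to let the tilt depend on the state. We ask whether this remedy is adequate for the processes

$$X^n_{i+1}=X^n_i+\frac1n b(X^n_i)+\frac1n u_i,\qquad X_0^n=x_0, \tag{1.1}$$

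when the independent and identically distributed (i.i.d.) vectors $u_i$ have a moment generating function that is finite only near the origin. The quantity to be estimated is $\mathbb E e^{-nG(X^n_n)}$. Probabilities correspond to functions $G$ with values in $\{0,\infty\}$.

For an everywhere finite moment generating function, Dupuis and Wang [7], [8] showed that feedback achieves asymptotic optimality, and that schemes can be built from subsolutions of an Isaacs equation. A subsolution has a *deterministic* implementation, which uses one tilt at each step, and a *randomized* one, which uses a mixture of tilts. Dupuis and Johnson [5] proved that under the moderate deviations scaling both implementations retain their guarantee when the moment generating function is finite only near the origin. In [5, Section 5.1] they also apply the deterministic large deviations scheme, formally, to a two-sided event with exponential noise. This suggests a question. Under their moment assumption, how rare can an event become before one tilt per step ceases to be enough?

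The answer depends on the domain $\mathcal D$ of the moment generating function, for the following heuristic reason. Suppose that a random walk has two equally likely routes to the event, with tilts $\beta$ and $\beta'$. An optimal scheme should, at some early time, use a tilt close to $\beta$. Suppose that at this time the noise takes a value near $nz$, which has probability about $e^{-nJ(z)}$. The likelihood ratio acquires the factor $e^{-n\langle\beta,z\rangle}$, and the squared probability of finishing by the other route acquires the factor $e^{2n\langle\beta',z\rangle}$. Feedback can respond only after the jump. All such jumps are harmless precisely when

$$2\beta'-\beta\in\bar{\mathcal D}. \tag{1.2}$$

Theorem 4.1 shows that (1.2) determines a sharp critical rate for random walks, with no further assumption on the tails. In particular, everywhere finiteness of the moment generating function is *necessary* for feedback tilting to be optimal for all problems. Theorem 3.1 treats (1.1) with a drift. It adds a nonlocal inequality to the definition of a subsolution and shows that, for regular tails and bounded Lipschitz $G$, these subsolutions give the exact best rate over all history-dependent tilts. Theorem 4.2 counts the mixture components needed beyond the critical rate, for random walks with regular tails and $\mathcal D$ bounded and open.

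Earlier negative results for light tails concern changes of measure without feedback [9]. Criteria for the efficiency of a given change of measure appear in [4] and [10]. Mixtures of fixed tilts were developed in [14], and the number of components they need is studied in [15]. For heavy tails, state-independent sampling is known to fail [3], and state-dependent mixtures are used instead [6]. That exponential tails allow macroscopic jumps at a linear cost is classical [13]. We know of no earlier result showing that *every* feedback tilt fails for a light-tailed random walk. Our positive results use the mollified affine subsolutions of [8] and the defensive mixtures of [11]. All results concern the second moment, which can be a pessimistic measure of practical accuracy [1].

Section 2 defines the schemes and the jump cost $J$. Section 3 introduces the subsolutions and states the exact rate. Section 4 treats random walks, and Section 5 gives examples. Sections 6 and 7 contain the longer proofs.

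## 2. Preliminaries

Let $\mu$ be the law of $u_i$, and set

$$H(\alpha)\doteq\log\int e^{\langle\alpha,u\rangle}\mu(du),\qquad \mathcal D\doteq\{H<\infty\},\qquad \mu_\alpha(du)\doteq e^{\langle\alpha,u\rangle-H(\alpha)}\mu(du).$$

The following is assumed throughout.

**Condition 2.1.** *The law $\mu$ has mean zero and is not concentrated on a hyperplane, and $0\in\mathcal D^\circ$. The drift $b$ is bounded and Lipschitz, both with constant $K_b$.*

The function $H$ is then nonnegative, convex and lower semicontinuous, with compact level sets. On $\mathcal D^\circ$ it is smooth with positive definite Hessian. For $\theta\in(0,1)$ we have $H(\theta\alpha)\le\theta H(\alpha)$ and $\theta\bar{\mathcal D}\subset\mathcal D^\circ$.

Let $G:\mathbb R^d\to[0,\infty]$ be measurable, and let $\mathcal F_i=\sigma(u_0,\dots,u_{i-1})$. The symbols $\mathbb P$ and $\mathbb E$ refer to the original model.

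**Definition 2.1.** A *$K$-tilt scheme* is a law $Q$ under which $u_i$ has conditional distribution $\sum_{k=1}^K\rho_{i,k}\mu_{\alpha_{i,k}}$ given $\mathcal F_i$. The probability weights $\rho_{i,k}$ and the tilts $\alpha_{i,k}\in\mathcal D$ are arbitrary $\mathcal F_i$-measurable variables and may depend on $n$. If $q_i$ is the density of this conditional distribution with respect to $\mu$, the unbiased estimator is

$$r^n\doteq e^{-nG(X^n_n)}\prod_{i=0}^{n-1}q_i(u_i)^{-1}.$$

We write $M_K^n$ for the infimum of $\mathbb E_Q[(r^n)^2]$ over all $K$-tilt schemes.

The deterministic implementations in [5] and [8] are one-tilt schemes. Note that

$$\mathbb E_Q[(r^n)^2]=\mathbb E\Big[e^{-2nG(X_n^n)}\prod_{i=0}^{n-1} q_i(u_i)^{-1}\Big]. \tag{2.1}$$

Let $p_i^n(x)\doteq\mathbb E[e^{-nG(X_n^n)}\mid X_i^n=x]$. For $A\in\mathcal F_i$ of positive probability, the Cauchy–Schwarz inequality gives

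$$\mathbb E_Q[(r^n)^2]\ge\frac{(\mathbb E_Q[1_A r^n])^2}{Q(A)}=\frac{(\mathbb E[1_A\,p_i^n(X_i^n)])^2}{Q(A)}. \tag{2.2}$$

With $B(x,r)$ denoting an open ball, define the *jump cost*

$$J(z)\doteq\sup_{\eta>0}\ \liminf_{t\to\infty}-\frac1t\log\mu(B(tz,t\eta))\in[0,\infty].$$

It is positively homogeneous, and $J(0)=0$. Some results need the following regularity of the tails, and we say so when they do.

**Condition 2.2.** *For all $z$ and $\eta>0$, $\ \limsup_{t\to\infty}-t^{-1}\log\mu(B(tz,t\eta))\le J(z)$.*

**Lemma 2.1.** (i) *If $\phi\le J$ is Lipschitz and positively homogeneous, then $\int e^{\theta\phi}d\mu<\infty$ for all $\theta\in(0,1)$.*

(ii) *A vector $\gamma$ lies in $\bar{\mathcal D}$ if and only if $\langle\gamma,z\rangle\le J(z)$ for all $z$. In particular, $J(z)\ge c|z|$ for some $c>0$.*

*Proof.* (i) Let $\theta<\theta'<1$. Since $0\in\mathcal D^\circ$, there is $R$ such that $\mu(|u|>tR)\le e^{-t}$ for large $t$. On the compact set $\{\phi\ge1,\ |z|\le R\}$ we have $J\ge1$. This set is therefore covered by finitely many balls $B$ satisfying $\mu(tB)\le e^{-\theta't}$ for large $t$. Hence $\mu(\phi\ge t)\le Ce^{-\theta't}$.

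(ii) If $\gamma\in\mathcal D$, then $\mu(B(tz,t\eta))\le\exp\{H(\gamma)-t\langle\gamma,z\rangle+t\eta|\gamma|\}$. This gives $\langle\gamma,z\rangle\le J(z)$, and the inequality extends to $\bar{\mathcal D}$. For the converse, apply (i) to $\phi=\langle\gamma,\cdot\rangle$. □

## 3. Subsolutions and jumps

The subsolutions below are normalized to bound the second moment itself, so they are twice as large as those of [5].

**Definition 3.1.** Let $\Gamma\subset\bar{\mathcal D}$ be finite and possibly empty. A *subsolution with guard set $\Gamma$* is a function $U\in C^1([0,1]\times\mathbb R^d)$, with bounded and uniformly continuous first derivatives, such that $U(1,\cdot)\le2G$ and the following holds. For each $(t,x)$ there is $\alpha$ for which

$$U_t(t,x)+\langle\nabla U(t,x),b(x)\rangle\ge H(\alpha)+H(-\alpha-\nabla U(t,x)) \tag{3.1}$$

and

$$U(t,x+z)-U(t,x)+\max_{\gamma\in\Gamma\cup\{\alpha\}}\langle\gamma,z\rangle+J(z)\ge0\quad\text{for all }z\in\mathbb R^d. \tag{3.2}$$

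If $\mathcal D=\mathbb R^d$, then $J=\infty$ away from the origin and (3.2) is void. The best choice is then $\alpha=-\nabla U/2$, and (3.1) is the inequality of [8]. In general, the one vector $\alpha$ must satisfy both constraints.

By (3.1), all admissible $\alpha$ lie in a fixed level set of $H$. The set of admissible triples $(t,x,\alpha)$ is closed, so there is a bounded Borel selection $\alpha(t,x)$.

**Construction 3.1.** Fix $\theta\in(0,1)$ and write $\alpha=\alpha(i/n,X_i^n)$. If $\Gamma$ is empty, draw $u_i$ from $\mu_{\theta\alpha}$. Otherwise draw it from

$$\theta\mu_{\theta\alpha}+\frac{1-\theta}{|\Gamma|}\sum_{\gamma\in\Gamma}\mu_{\theta\gamma}.$$

The next theorem is proved in Section 6.

**Theorem 3.1.** (a) *If $U$ is a subsolution with guard set $\Gamma$, then Construction 3.1 satisfies*

$$\liminf_{n\to\infty}-\frac1n\log\mathbb E_Q[(r^n)^2]\ge\theta U(0,x_0)+\log\theta .$$

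*Consequently, $\liminf_n-n^{-1}\log M^n_{|\Gamma|+1}\ge U(0,x_0)$.*

(b) *Assume Condition 2.2, and let $G$ be bounded and Lipschitz. Then*

$$\lim_{n\to\infty}-\frac1n\log M_1^n=\sup\{U(0,x_0):U\text{ is a subsolution with empty guard set}\}.$$

Thus (3.2) cannot be circumvented by a better feedback rule. It can be circumvented by mixing: at an arbitrarily small loss, finitely many fixed guards repair any classical subsolution.

**Corollary 3.1.** *Suppose that $W$ has bounded, uniformly continuous first derivatives, that $W_t+\langle\nabla W,b\rangle\ge H(-\nabla W)$, and that $W(1,\cdot)\le G$. Then for each $\kappa\in(0,1)$, the function $2\kappa W$ is a subsolution with some finite guard set.*

*Proof.* The values of $\alpha\doteq-\kappa\nabla W$ lie in a compact subset of $\mathcal D^\circ$, and hence in the convex hull of a finite set $\Gamma\subset\mathcal D$. Inequality (3.1) follows from $H(\alpha)\le\kappa H(-\nabla W)$. For $U=2\kappa W$, the mean value theorem gives $U(t,x+z)-U(t,x)\ge-2\max_{\gamma\in\Gamma}\langle\gamma,z\rangle$. Now (3.2) follows from Lemma 2.1(ii). □

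## 4. Constructing optimal schemes

In this section and in Section 7, $b=0$ and $x_0=0$. Let $L$ be the Legendre transform of $H$. By a *problem* we mean a lower semicontinuous $G:\mathbb R^d\to[0,\infty]$ whose *rate* $V\doteq\inf(L+G)$ is finite. We say that *$K$ tilts suffice* for $G$ if

$$\liminf_{n\to\infty}-\frac1n\log M_K^n\ge2V.$$

When $\mathbb Ee^{-nG(X_n^n)}=e^{-nV+o(n)}$, this says exactly that some sequence of $K$-tilt schemes is asymptotically optimal.

For $\beta\in\mathcal D^\circ$, let $\ell(\beta)\doteq\langle\beta,\nabla H(\beta)\rangle-H(\beta)=L(\nabla H(\beta))$. Define

$$\mathcal B_v\doteq\{\beta\in\mathcal D^\circ:\ell(\beta)<v\},\qquad v_*\doteq\sup\{v>0:\ 2\beta'-\beta\in\bar{\mathcal D}\text{ for all }\beta,\beta'\in\mathcal B_v\}.$$

The function $\ell$ is strictly increasing along rays from the origin. Hence $\mathcal B_v$ shrinks to $\{0\}$ as $v\downarrow0$, and $v_*>0$. If $\mathcal D\ne\mathbb R^d$, then some $\beta'\in\mathcal D^\circ$ has $2\beta'\notin\bar{\mathcal D}$, and taking $\beta=0$ shows that $v_*<\infty$. Thus $v_*=\infty$ if and only if $\mathcal D=\mathbb R^d$.

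**Theorem 4.1.** (a) *One tilt suffices for every problem with $V\le v_*$.*

(b) *For each $v\in(v_*,\infty)$ there is a problem with $V=v$ and $\mathbb Ee^{-nG(X_n^n)}=e^{-nv+o(n)}$ for which one tilt does not suffice. If $\{\beta\in\mathcal D^\circ:\ell(\beta)\le v\}$ is compact, the problem can be taken to be the probability of a union of two closed half-spaces.*

Let $K(v)$ be the least $K$ such that $K$ tilts suffice for every problem with $V\le v$. Let $N(v)$ be the least cardinality of a nonempty set $\Gamma\subset\bar{\mathcal D}$ such that

$$\max_{\gamma\in\Gamma}\langle\gamma,z\rangle+J(z)\ge2\sup_{\beta\in\mathcal B_v}\langle\beta,z\rangle\quad\text{for all }z. \tag{4.1}$$

**Theorem 4.2.** *Assume Condition 2.2, and let $\mathcal D$ be bounded and open. Then for all $v\in(0,\infty)$,*

$$N(v)\le K(v)\le N(v)+1<\infty.$$

*If in addition $J$ is the support function of $\mathcal D$, then $\sup_vK(v)<\infty$ if and only if $\bar{\mathcal D}$ is a polytope.*

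The positive statements rest on two lemmas.

**Lemma 4.1.** *If $0<v'<V$, there are $\beta_1,\dots,\beta_m\in\mathcal B_V$ such that*

$$\max_j\{\langle\beta_j,x\rangle-H(\beta_j)\}+G(x)\ge v'\quad\text{for all }x.$$

*Proof.* We first show that if $0\le c<L(x)$, then some $\beta\in\mathcal D^\circ$ satisfies $\langle\beta,x\rangle-H(\beta)=c$ and $\ell(\beta)\le c$. Choose $\gamma\in\mathcal D$ such that the continuous concave function $g(s)=s\langle\gamma,x\rangle-H(s\gamma)$ on $[0,1]$ has $g(1)>c$. There is $s\in[0,1)$ with $g(s)=c$. Concavity gives $g'(s)>0$, so $\ell(s\gamma)=g(s)-sg'(s)\le c$.

Fix $v''\in(v',V)$. If $G(x)<v''$, apply this observation with $c=v''-G(x)$. Otherwise take $\beta=0$. It follows that the open sets $\{x:\langle\beta,x\rangle-H(\beta)+G(x)>v'\}$, $\beta\in\mathcal B_V$, cover $\mathbb R^d$.

Choose $R$ such that $L>v''$ on the sphere $|x|=R$. Finitely many of these open sets cover $\{|x|\le R\}$. By the observation with $c=v''$, finitely many half-spaces $\{x:\langle\beta,x\rangle-H(\beta)>v'\}$ with $\beta\in\mathcal B_V$ cover the sphere. These half-spaces are stable under $x\mapsto sx$ for $s\ge1$, so they cover $\{|x|\ge R\}$. Since $G\ge0$, the lemma follows. □

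**Lemma 4.2.** *Let $V\le v<\infty$. If $v\le v_*$, then one tilt suffices. If a finite set $\Gamma\subset\bar{\mathcal D}$ satisfies (4.1), then $|\Gamma|+1$ tilts suffice.*

*Proof.* The case $V=0$ is trivial. Otherwise take $v'$ and $\beta_j$ from Lemma 4.1 and, as in [8], put

$$W^j(t,x)=v'-\langle\beta_j,x\rangle+tH(\beta_j),\qquad U=-2\delta\log\sum_{j=1}^m e^{-W^j/\delta}.$$

Then $U(1,\cdot)\le2G$ and $U(0,0)=2v'-2\delta\log m$. Let $\rho_j$ be the probability weights proportional to $e^{-W^j/\delta}$, and let $\alpha=\sum_j\rho_j\beta_j$. Then $\nabla U=-2\alpha$ and $U_t=2\sum_j\rho_jH(\beta_j)\ge2H(\alpha)$, which is (3.1). Moreover,

$$U(t,x+z)-U(t,x)\ge-2\max_j\langle\beta_j,z\rangle,\qquad\langle\alpha,z\rangle\ge\min_k\langle\beta_k,z\rangle .$$

If $v\le v_*$, then every $2\beta_j-\beta_k$ lies in $\bar{\mathcal D}$, and Lemma 2.1(ii) gives (3.2) with empty guard set. If (4.1) holds, it gives (3.2) with guard set $\Gamma$. Apply Theorem 3.1(a), and let $\delta\downarrow0$ and then $v'\uparrow V$. □

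For the negative statements, call $\beta\in\mathcal D^\circ$ *dominating* if the point $y=\nabla H(\beta)$ has two properties: $L(y)+G(y)=V$, and for every $\varepsilon>0$, $y$ lies in the closure of the interior of $\{G<G(y)+\varepsilon\}$. If a dominating tilt exists, then $\mathbb Ee^{-nG(X_n^n)}=e^{-nV+o(n)}$. The upper bound follows from Lemma 4.1, and the lower bound from Lemma 7.1 below.

The next two propositions are proved in Section 7.

**Proposition 4.1.** *If $\beta$ and $\beta'$ are dominating and $2\beta'-\beta\notin\bar{\mathcal D}$, then $\liminf_n-n^{-1}\log M_1^n<2V$. Under Condition 2.2 the same is true of the limit superior.*

**Proposition 4.2.** *Under the assumptions of Theorem 4.2, fewer than $N(v)$ tilts do not suffice for the probability of $\{L(X_n^n)\ge v\}$.*

The exact tie in Proposition 4.1 is not essential. Changing $G$ by at most $\varepsilon$ in the supremum norm changes both $2V$ and $n^{-1}\log M_1^n$ by at most $2\varepsilon$, so the failure persists under small perturbations.

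*Proof of Theorem 4.1.* Part (a) follows from Lemma 4.2. For (b), choose $\beta,\beta'\in\mathcal B_v$ with $2\beta'-\beta\notin\bar{\mathcal D}$. For $\gamma\in\{\beta,\beta'\}$, let $G_\gamma$ equal $v-\ell(\gamma)$ on $\{x:\langle\gamma,x-\nabla H(\gamma)\rangle\ge0\}$ and $\infty$ elsewhere. On that set $L\ge\ell(\gamma)$, with equality at $\nabla H(\gamma)$. Thus $G=\min(G_\beta,G_{\beta'})$ has rate $v$, both tilts are dominating, and Proposition 4.1 applies.

Suppose that $\{\ell\le v\}$ is compact. By Lemma 2.1(ii) there is $z$ with $\langle2\beta'-\beta,z\rangle>J(z)$. Move $\beta'$ in the direction $z$, and $\beta$ in the direction $-z$, until $\ell(\beta)=\ell(\beta')=v$. The inequality is preserved, and the resulting $G$ takes only the values $0$ and $\infty$. □

*Proof of Theorem 4.2.* Since $\mathcal D$ is bounded and open, $H$ tends to infinity at its boundary. Hence $\nabla H:\mathcal D\to\mathbb R^d$ is a diffeomorphism with inverse $\nabla L$, and $\bar{\mathcal B}_v=\{\ell\le v\}$ is a compact subset of $\mathcal D$. It lies in the convex hull of a finite subset of $\mathcal D$, and that subset satisfies (4.1) by Lemma 2.1(ii). So $N(v)<\infty$, and the bounds on $K(v)$ follow from Lemma 4.2 and Proposition 4.2.

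Now let $J$ be the support function of $\mathcal D$. If $\bar{\mathcal D}$ is a polytope, its vertices satisfy (4.1) for every $v$. Conversely, suppose that $N(v)$ is bounded. Along some sequence $v\to\infty$, the minimizing sets converge to a finite set $\Gamma\subset\bar{\mathcal D}$. The right-hand side of (4.1) increases to $2J(z)$, so $\max_{\gamma\in\Gamma}\langle\gamma,z\rangle\ge J(z)$ for all $z$. Therefore $\bar{\mathcal D}$ is the convex hull of $\Gamma$. □

## 5. Examples

Condition 2.2 holds in each example, by inspection of the density.

### 5.1. Laplace noise

Let $\mu(du)=\frac12e^{-|u|}du$, so that $H(\alpha)=-\log(1-\alpha^2)$ and $J(z)=|z|$. Here $\mathcal B_v$ is an interval $(-\varrho,\varrho)$, and the condition defining $v_*$ is $3\varrho\le1$. Since $H'(1/3)=3/4$,

$$v_*=\tfrac14-\log\tfrac98\approx0.132.$$

For $\mathbb P(|X_n^n|\ge a)$, the two tilts with means $\pm a$ are dominating. By Theorem 4.1(a) and Proposition 4.1, *one tilt suffices if and only if $a\le3/4$.* Two tilts suffice for every $a$. Indeed, the equal mixture of the two i.i.d. tilted laws [14] is a two-tilt scheme, and it satisfies $r^n\le2e^{-nL(a)}$.

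The loss becomes severe for large $a$. By symmetry, assume that the first tilt of a one-tilt scheme is nonpositive, and let $A=\{u_0\ge na\}$. Then $Q(A)\le\mathbb P(A)=e^{-na}/2$, and $p_1^n(X_1^n)\ge1/2$ on $A$. Thus (2.2) gives

$$M_1^n\ge\tfrac18e^{-na}\quad\text{for all }n.$$

Since $L(a)/a\to1$, the ratio of the best one-tilt decay rate to that of ordinary Monte Carlo tends to $1$ as $a\to\infty$. Asymptotic optimality would require the ratio $2$.

### 5.2. Exponential noise

Let $u_i=\xi_i-1$ with $\xi_i$ standard exponential, so that $\mathcal D=(-\infty,1)$. Under the tilt $\beta$, the mean of $\xi_i$ is $m=1/(1-\beta)$, and $\ell(\beta)=m-1-\log m$. If $m_-<1<m_+$ correspond to the endpoints of $\mathcal B_v$, the condition defining $v_*$ becomes $m_+\le2m_-$. Equality holds when $m_-=\log2$ and $m_+=2\log2$, so

$$v_*=\log2-1-\log\log2\approx0.0597.$$

For $n=200$ this gives $e^{-nv_*}\approx7\times10^{-6}$, so the threshold is met at probabilities of practical size.

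The example in [5, Section 5.1] has this noise and a linear drift, so Theorem 4.1 does not apply to it. The same tail affects it in a simpler way. A large final increment always produces the event there. By (2.1), a one-tilt scheme therefore has infinite variance if, with positive probability, its final tilt is at most $-1$. For the interval of half-width $0.3$, the "corrected" scheme of [5] aims at a final mean of about $-0.69$ near the lower boundary, which requires a tilt of about $-2.2$. Its variance is thus infinite unless its cutoff $K_T$ keeps the tilt above $-1$.

### 5.3. Several dimensions

Let $d\ge2$, and let $\mu$ have density proportional to $e^{-|u|}$. Then $\mathcal D$ is the open unit ball, $J(z)=|z|$, and $\mathcal B_v$ is a ball of some radius $\varrho\in(0,1)$. Condition (4.1) says that $\max_{\gamma\in\Gamma}\langle\gamma,z\rangle\ge2\varrho-1$ for all unit vectors $z$. There are three regimes.

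- If $\varrho\le1/3$, then $K(v)=1$.
- If $1/3<\varrho\le1/2$, then $K(v)=2$. One can take $\Gamma=\{0\}$, so it is enough to mix the feedback tilt with the original law.
- If $\varrho>1/2$, then $N(v)$ is the least number of closed caps of angular radius $\arccos(2\varrho-1)$ that cover the unit sphere.

In the last regime $K(v)\ge d+1$, because the convex hull of $\Gamma$ must contain a ball. The cap estimate of [2, Lemma 2.2] also gives $K(v)\ge e^{d(2\varrho-1)^2/2}$. For fixed $d$, $K(v)$ is of order $(1-\varrho)^{-(d-1)/2}$ as $\varrho\uparrow1$.

In contrast, for independent Laplace coordinates $\bar{\mathcal D}$ is a cube, and $2^d+1$ tilts suffice at every rate.

## 6. Proof of Theorem 3.1

### 6.1. Verification

Fix $t=i/n$ and $x$. Write $\alpha=\alpha(t,x)$, let $q$ be the density of the law in Construction 3.1, and put

$$w_n(u)\doteq n\big[U\big(t+\tfrac1n,\ x+\tfrac1nb(x)+\tfrac1nu\big)-U(t,x)\big].$$

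We claim that, uniformly in $(t,x)$,

$$\int e^{-\theta w_n(u)}q(u)^{-1}\mu(du)\le\theta^{-1}+o(1). \tag{6.1}$$

Consider first large $u$. The function

$$g(u)\doteq n[U(t,x)-U(t,x+u/n)]-\max_{\gamma\in\Gamma\cup\{\alpha\}}\langle\gamma,u\rangle$$

is Lipschitz, with a constant $C_1$ independent of $(n,t,x)$. By (3.2) and homogeneity, $g\le J$. Hence

$$g(u)\le\phi(u)\doteq\inf_z\{J(z)+C_1|u-z|\},$$

and $\phi$ is Lipschitz, positively homogeneous and at most $J$.

Since $H(\theta\alpha)$ is bounded and $H(\theta\gamma)<\infty$ for $\gamma\in\Gamma$, we have $q(u)\ge c\exp\{\theta\max_{\gamma\in\Gamma\cup\{\alpha\}}\langle\gamma,u\rangle\}$ for a constant $c>0$. Also, $w_n(u)$ differs from $n[U(t,x+u/n)-U(t,x)]$ by a bounded amount. The integrand in (6.1) is therefore at most $Ce^{\theta\phi(u)}$. By Lemma 2.1(i), the contribution of $\{|u|>R\}$ tends to zero uniformly as $R\to\infty$.

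On $\{|u|\le R\}$ we have $w_n(u)=U_t+\langle\nabla U,b(x)+u\rangle+o(1)$ uniformly, and $q(u)\ge\theta e^{\theta\langle\alpha,u\rangle-H(\theta\alpha)}$. The contribution of this set is at most

$$(\theta^{-1}+o(1))\exp\big\{H(\theta\alpha)+H(\theta(-\alpha-\nabla U))-\theta(U_t+\langle\nabla U,b\rangle)\big\}.$$

The exponent is nonpositive by (3.1) and convexity. This proves (6.1).

Since $G\ge0$, we have $\theta U(1,\cdot)\le2G$. Successive conditioning in (2.1) now yields

$$\mathbb E_Q[(r^n)^2]\le e^{-n\theta U(0,x_0)}(\theta^{-1}+o(1))^n,$$

which proves (a). □

### 6.2. The converse

By translation, assume that $x_0=0$. In view of (a), it is enough to construct subsolutions with empty guard set whose values at $(0,0)$ approach, or exceed, $w^*\doteq\limsup_n-n^{-1}\log M_1^n$. We obtain them by averaging translates of the prelimit value function, a device due to Krylov [12].

*Step 1: dynamic programming.* For bounded measurable $w$, let

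$$\Phi(w)\doteq\inf_{\alpha\in\mathcal D}\Big\{H(\alpha)+\log\int e^{-\langle\alpha,u\rangle-w(u)}\mu(du)\Big\}.$$

The functional $\Phi$ is nonincreasing and satisfies $\Phi(w+c)=\Phi(w)-c$, so it is $1$-Lipschitz in the supremum norm. It is convex, by Hölder's inequality applied jointly in $(\alpha,w)$. Jensen's inequality and the choice $\alpha=0$ give $-\int w\,d\mu\le\Phi(w)\le-\inf w$.

Define $W_n^n=2G$ and

$$W_i^n(x)=-\tfrac1n\Phi\big(nW^n_{i+1}(x+\tfrac1nb(x)+\tfrac1n\,\cdot\,)\big).$$

Successive conditioning in (2.1) gives $M_1^n\ge e^{-nW_0^n(0)}$. By the properties of $\Phi$, we have $0\le W_i^n\le2\|G\|_\infty$, and $W_i^n$ is Lipschitz with constant $\Lambda\doteq2e^{K_b}\mathrm{Lip}(G)$. Moreover,

$$W_i^n\le W_{i+1}^n+C/n,\qquad C=\Lambda(K_b+\mathbb E|u_0|). \tag{6.2}$$

Extend $W_i^n$ to all integers $i$ by its values at $i=0$ and $i=n$.

*Step 2: averaging.* Fix a small $\varepsilon>0$ and let $\kappa=1-\varepsilon$. Constants are independent of $\varepsilon$ unless they carry it as a subscript. Let $\zeta$ be a smooth probability density supported in $(0,\varepsilon)\times B(0,\varepsilon)$, and set

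$$U^n(t,x)\doteq\iint W^n_{\lfloor n(t+s)\rfloor}(x+y)\,\zeta(s,y)\,ds\,dy.$$

The derivatives of $U^n$ of each order are bounded uniformly in $n$, and $|\nabla U^n|\le\Lambda$.

Fix $t\in[0,\kappa]$ and $x$. For $(s,y)$ in the support of $\zeta$, put $i=\lfloor n(t+s)\rfloor\le n-1$. Then $\Phi$ vanishes at the function

$$u\mapsto n\big[W^n_{i+1}\big(x+y+\tfrac1nb(x+y)+\tfrac1nu\big)-W_i^n(x+y)\big].$$

Replacing $b(x+y)$ by $b(x)$ changes this function by at most $\Lambda K_b\varepsilon$. The resulting functions depend continuously on $y$ in the supremum norm, and on $s$ only through $i$. Jensen's inequality for $\Phi$ therefore applies, and gives

$$\Phi(w_n)\le\Lambda K_b\varepsilon,\qquad w_n(u)\doteq n\big[U^n\big(t+\tfrac1n,\ x+\tfrac1nb(x)+\tfrac1nu\big)-U^n(t,x)\big]. \tag{6.3}$$

*Step 3: passage to the limit.* Choose a subsequence along which $-n^{-1}\log M_1^n\to w^*$ and $U^n$ converges, locally uniformly with its derivatives, to a function $\bar U$. By (6.2) and the Lipschitz bound,

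$$\bar U(0,0)\ge w^*-C\varepsilon,\qquad\bar U(\kappa,\cdot)\le2G+C\varepsilon. \tag{6.4}$$

For the fixed point $(t,x)$, use (6.3) to choose $\alpha_n\in\mathcal D$ with

$$H(\alpha_n)+\log\int e^{-\langle\alpha_n,u\rangle-w_n(u)}\mu(du)\le\Lambda K_b\varepsilon+\frac1n. \tag{6.5}$$

Since $w_n(u)\le C_\varepsilon+\Lambda|u|$, Jensen's inequality shows that $H(\alpha_n)$ is bounded. Along a further subsequence, $\alpha_n\to\alpha$. Also $w_n(u)\to\bar U_t+\langle\nabla\bar U,b(x)+u\rangle$ for each $u$. Fatou's lemma gives

$$H(\alpha)+H(-\alpha-\nabla\bar U)\le\bar U_t+\langle\nabla\bar U,b(x)\rangle+\Lambda K_b\varepsilon. \tag{6.6}$$

Next let $J(z)<\infty$, and restrict the integral in (6.5) to $B(nz,n\eta)$. On this ball,

$$\langle\alpha_n,u\rangle+w_n(u)\le n\big[\langle\alpha,z\rangle+\bar U(t,x+z)-\bar U(t,x)+(|\alpha|+\Lambda)\eta+o(1)\big].$$

By Condition 2.2 the ball has measure at least $e^{-n(J(z)+o(1))}$. Divide (6.5) by $n$, and let $n\to\infty$ and then $\eta\downarrow0$. This shows that $\bar U$ and the same $\alpha$ satisfy (3.2) with $\Gamma=\emptyset$.

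*Step 4: removal of the errors.* For $t\in[0,1]$, let $\hat U(t,x)=\kappa^{-1}\bar U(\kappa t,\kappa x)$. Associate with $(t,x)$ the vector $\hat\alpha$ found in Step 3 at $(\kappa t,\kappa x)$. Since $J$ is homogeneous, the pair $(\hat U,\hat\alpha)$ still satisfies (3.2).

Put $\psi(x)=\tanh(\varepsilon\sqrt{1+|x|^2})$, so that $|\nabla\psi|\le\varepsilon$. Each of $\varepsilon$, $|b(\kappa x)-b(x)|$ and $|G(\kappa x)-G(x)|$ is at most $C\psi(x)$. By (6.4) and (6.6), there is a constant $C_0$ such that

$$\hat U(1,\cdot)\le2G+C_0\psi,\qquad H(\hat\alpha)+H(-\hat\alpha-\nabla\hat U)\le\hat U_t+\langle\nabla\hat U,b\rangle+C_0\psi .$$

With $\theta=1-\sqrt\varepsilon$ and $C_2=2C_0K_b+1$, define

$$U(t,x)=\theta\hat U(t,x)-C_0(2-t)\psi(x)-C_2\varepsilon(1-t).$$

We verify Definition 3.1 with the tilt $\theta\hat\alpha$. The function $U$ has bounded first and second derivatives, and $U(1,\cdot)\le2G$.

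Write $p=C_0(2-t)\nabla\psi$, so that $|p|\le2C_0\varepsilon$. By convexity, and because $H$ is quadratic to leading order at the origin,

$$\begin{aligned}
H(\theta\hat\alpha)+H(-\theta\hat\alpha-\nabla U)&\le\theta\big[H(\hat\alpha)+H(-\hat\alpha-\nabla\hat U)\big]+\sqrt\varepsilon\,H(p/\sqrt\varepsilon)\\
&\le\theta\big[\hat U_t+\langle\nabla\hat U,b\rangle\big]+C_0\psi+C\varepsilon^{3/2}.
\end{aligned}$$

On the other hand,

$$U_t+\langle\nabla U,b\rangle\ge\theta\big[\hat U_t+\langle\nabla\hat U,b\rangle\big]+C_0\psi+\varepsilon.$$

Thus (3.1) holds for small $\varepsilon$. When $J(z)<\infty$, the left-hand side of (3.2) is at least $\sqrt\varepsilon J(z)-2C_0\varepsilon|z|$. This is nonnegative for small $\varepsilon$ by Lemma 2.1(ii).

Finally, $U(0,0)\ge\theta\kappa^{-1}w^*-C\varepsilon$, and the right-hand side tends to $w^*$ as $\varepsilon\downarrow0$. This proves (b). □

## 7. Proofs of Propositions 4.1 and 4.2

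Both proofs apply (2.2), together with the following estimate.

**Lemma 7.1.** *If $\beta$ is dominating, there are $C,r>0$ such that, uniformly for $|x|\le r$ and $t=i/n\le r$,*

$$-\frac1n\log p_i^n(x)\le V-\langle\beta,x\rangle+tH(\beta)+C(|x|^2+t^2)+o(1).$$

*Proof.* Let $y=\nabla H(\beta)$. On a closed ball $\mathcal N$ centered at $y$, the function $L$ is smooth and $\mu_{\nabla L(w)}$ has mean $w$ and bounded covariance. Let $S_m$ be a sum of $m$ increments. A change of measure and Chebyshev's inequality show that, for each $\eta>0$ and all large $m$,

$$\mathbb P(|S_m/m-w|<\eta)\ge\tfrac12e^{-m(L(w)+C\eta)}\quad\text{for all }w\in\mathcal N.$$

Given a small $\varepsilon>0$, choose $y'\in B(y,\varepsilon)$ and $\eta<\varepsilon$ such that $G<G(y)+\varepsilon$ on $B(y',\eta)$. Apply the last display with $m=n-i$ and $w=(y'-x)/(1-t)$, which lies in $\mathcal N$ if $r$ is small. Since $\varepsilon$ is arbitrary,

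$$-\frac1n\log p_i^n(x)\le G(y)+(1-t)L\Big(\frac{y-x}{1-t}\Big)+o(1).$$

At $(t,x)=(0,0)$, the middle term has value $L(y)$, gradient $-\beta$ in $x$, and derivative $H(\beta)$ in $t$. Taylor's theorem completes the proof. □

### 7.1. One tilt

By Lemma 2.1(ii), there is a unit vector $z$ with

$$\Delta\doteq\langle2\beta'-\beta,z\rangle-J(z)>0.$$

We use small parameters $\eta$, $s$ and $\delta$, to be fixed at the end. The constants $C$ do not depend on them, and all estimates are uniform over one-tilt schemes.

Let $\pi_n=\mu(B(snz,sn\eta))$. By the definition of $J$, applied with radius $\eta/2$ so that $t$ can be rounded to a multiple of $s$,

$$\pi_n\ge e^{-n(sJ(z)+o(1))} \tag{7.1}$$

along a subsequence. Under Condition 2.2 this holds along the full sequence. We consider only such $n$.

Take any one-tilt scheme, with tilts $\alpha_i$, and put

$$k=\lfloor\delta n\rfloor,\qquad\tau=\inf\{i:|\alpha_i-\beta|\le\eta\}.$$

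Let $\mathbb P_\beta$ be the law under which the $u_i$ are i.i.d. with law $\mu_\beta$. By the strong law of large numbers, the event

$$\Omega_n=\Big\{\max_{i\le k}|X_i^n|\le(|\nabla H(\beta)|+1)\delta\Big\}$$

satisfies $\mathbb P_\beta(\Omega_n)\to1$. The scheme either avoids tilts near $\beta$ during the first $k$ steps, or it is exposed to a jump. We show that it loses in both cases.

*Case 1: $\mathbb P_\beta(\tau\ge k)\ge1/2$.* Define

$$f(\alpha)=\tfrac12H(\alpha)+\tfrac12H(\beta)-H\big(\tfrac12(\alpha+\beta)\big).$$

By convexity, $f$ is nondecreasing along rays from $\beta$ within $\mathcal D$. Hence, for small $\eta$ and all $\alpha\in\mathcal D$ with $|\alpha-\beta|\ge\eta$,

$$f(\alpha)\ge h\doteq\min_{|\gamma-\beta|=\eta}f(\gamma)>0.$$

Let $Z$ be the density of $Q$ with respect to $\mathbb P_\beta$ on $\mathcal F_k$. Since $\int(d\mu_\alpha/d\mu_\beta)^{1/2}d\mu_\beta=e^{-f(\alpha)}$, successive conditioning gives

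$$\mathbb E_\beta\Big[Z^{1/2}\exp\sum_{i<k}f(\alpha_i)\Big]=1.$$

It follows that $\mathbb P_\beta(\tau\ge k,\ Z>e^{-hk})\le e^{-hk/2}$.

The event $A=\Omega_n\cap\{Z\le e^{-hk}\}\in\mathcal F_k$ thus satisfies $\mathbb P_\beta(A)\ge1/4$ for large $n$, while $Q(A)\le e^{-hk}$. By Lemma 7.1,

$$\mathbb E[1_Ap_k^n(X_k^n)]=\mathbb E_\beta\big[1_Ae^{-n\langle\beta,X_k^n\rangle+kH(\beta)}p_k^n(X_k^n)\big]\ge e^{-n(V+C\delta^2+o(1))}.$$

Now (2.2) yields

$$-\frac1n\log\mathbb E_Q[(r^n)^2]\le2V-h\delta+C\delta^2+o(1). \tag{7.2}$$

*Case 2: $\mathbb P_\beta(\tau<k)>1/2$.* For large $n$ there is $i<k$ such that the event

$$F=\{\tau=i,\ |X_i^n|\le(|\nabla H(\beta)|+1)\delta\}\in\mathcal F_i$$

has $\mathbb P_\beta(F)\ge1/(4k)$. On $F$, the density of $\mathbb P$ with respect to $\mathbb P_\beta$ on $\mathcal F_i$ is at least $e^{-Cn\delta}$. Hence $\mathbb P(F)\ge e^{-n(C\delta+o(1))}$.

Let $A=F\cap\{u_i\in B(snz,sn\eta)\}$, so that $\mathbb P(A)=\mathbb P(F)\pi_n$. Since $|\alpha_i-\beta|\le\eta$ on $F$ and $H\ge0$,

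$$Q(A)\le\pi_n\,e^{sn(\langle\beta,z\rangle+C\eta)}.$$

On $A$ we have $|X^n_{i+1}-sz|\le C\delta+s\eta$. Lemma 7.1, applied to $\beta'$, gives

$$p^n_{i+1}(X^n_{i+1})\ge\exp\big\{-n\big[V-s\langle\beta',z\rangle+C(s\eta+s^2+\delta)+o(1)\big]\big\}.$$

Substituting these bounds in (2.2) and using (7.1), we obtain

$$-\frac1n\log\mathbb E_Q[(r^n)^2]\le2V-s\Delta+C(s\eta+s^2+\delta)+o(1). \tag{7.3}$$

Choose $\eta$ and $s$ small enough that $C(\eta+s)\le\Delta/4$. Then choose $\delta$ small enough that $C\delta\le\min(s\Delta/4,\,h/2)$. The right-hand sides of (7.2) and (7.3) are both at most

$$2V-\tfrac12\min(h\delta,s\Delta)+o(1).$$

This proves Proposition 4.1. □

### 7.2. Several tilts

Let $G=0$ on $\{L\ge v\}$ and $G=\infty$ elsewhere. Since $L$ is finite, continuous and strictly increasing along rays, $V=v$ and every $\beta$ with $\ell(\beta)=v$ is dominating. The supremum in (4.1) equals the maximum of $\langle\beta,z\rangle$ over these $\beta$, because a linear function on the compact set $\bar{\mathcal B}_v$ attains its maximum on the boundary.

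Let $K<N(v)$. For every $(\alpha_1,\dots,\alpha_K)\in\bar{\mathcal D}^K$, condition (4.1) fails. So there are a unit vector $z$ and a dominating $\beta$ with

$$2\langle\beta,z\rangle-\max_k\langle\alpha_k,z\rangle-J(z)>0.$$

Since $\bar{\mathcal D}^K$ is compact, there are $\Delta>0$ and finitely many pairs $(z,\beta)$ such that, for every $K$-tuple, one of the pairs makes this expression at least $\Delta$.

Given a $K$-tilt scheme, choose such a pair for the tilts of its first step, and let $A=\{u_0\in B(snz,sn\eta)\}$. By Condition 2.2, $\pi_n=\mathbb P(A)$ satisfies (7.1). Also

$$Q(A)\le\pi_n\exp\big\{sn\big(\max_k\langle\alpha_k,z\rangle+C\eta\big)\big\}.$$

Lemma 7.1 and (2.2) give, uniformly over schemes,

$$-\frac1n\log\mathbb E_Q[(r^n)^2]\le2v-s\Delta+C(s\eta+s^2)+o(1).$$

Taking $\eta$ and $s$ small proves Proposition 4.2. □

## References

[1] Bai, Y., Huang, Z., Lam, H. and Zhao, D. (2021). Over-conservativeness of variance-based efficiency criteria and probabilistic efficiency in rare-event simulation. arXiv:2110.12573.

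[2] Ball, K. (1997). An elementary introduction to modern convex geometry. In *Flavors of Geometry*, Cambridge University Press, pp. 1–58.

[3] Bassamboo, A., Juneja, S. and Zeevi, A. (2007). On the inefficiency of state-independent importance sampling in the presence of heavy tails. *Operat. Res. Lett.* **35,** 251–260.

[4] Dieker, A. B. and Mandjes, M. (2005). On asymptotically efficient simulation of large deviation probabilities. *Adv. Appl. Prob.* **37,** 539–552.

[5] Dupuis, P. and Johnson, D. (2017). Moderate deviations-based importance sampling for stochastic recursive equations. *Adv. Appl. Prob.* **49,** 981–1010.

[6] Dupuis, P., Leder, K. and Wang, H. (2007). Importance sampling for sums of random variables with regularly varying tails. *ACM Trans. Model. Comput. Simul.* **17,** 14.

[7] Dupuis, P. and Wang, H. (2004). Importance sampling, large deviations, and differential games. *Stoch. Stoch. Reports* **76,** 481–508.

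[8] Dupuis, P. and Wang, H. (2007). Subsolutions of an Isaacs equation and efficient schemes for importance sampling. *Math. Operat. Res.* **32,** 723–757.

[9] Glasserman, P. and Wang, Y. (1997). Counterexamples in importance sampling for large deviations probabilities. *Ann. Appl. Prob.* **7,** 731–746.

[10] Guyader, A. and Touchette, H. (2020). Efficient large deviation estimation based on importance sampling. *J. Statist. Phys.* **181,** 551–586.

[11] Hesterberg, T. (1995). Weighted average importance sampling and defensive mixture distributions. *Technometrics* **37,** 185–194.

[12] Krylov, N. V. (2000). On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. *Prob. Theory Relat. Fields* **117,** 1–16.

[13] Lynch, J. and Sethuraman, J. (1987). Large deviations for processes with independent increments. *Ann. Prob.* **15,** 610–627.

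[14] Sadowsky, J. S. and Bucklew, J. A. (1990). On large deviations theory and asymptotically efficient Monte Carlo estimation. *IEEE Trans. Inf. Theory* **36,** 579–588.

[15] Song, Y. and Fellouris, G. (2025). Efficient importance sampling for wrong exit probabilities over combinatorially many rare regions. arXiv:2509.14596.
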